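# THE SHARP MEMORY EXPONENT FOR COMBINING A FINITE FAMILY OF NONEXPANSIVE MAPPINGS IN ONE PASS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The $W$-mapping merges $N$ nonexpansive mappings of a Hilbert space into one. It calls each mapping once and keeps two vectors between calls. We measure such a construction $S$ by the least $K$ such that $\max_i\|x-T_ix\|^2\le K(\|x-p\|^2-\|Sx-p\|^2)$ for all families with a common fixed point $p$. The $W$-mapping has $K>N-1$ for all weights. Among one-pass linear schemes with prescribed real coefficients and $m$ stored vectors, we prove that the best $K$ is $N^{1/(2m)}$, up to factors polynomial in $m$. If one stored vector is the input, as in the $W$-mapping, the exponent becomes $1/(2m-1)$. Both exponents are attained using only convex combinations. The lower bounds also limit the linear convergence rate of a fixed scheme with finite $K$ on sufficiently ill-conditioned families. The same method gives the sharp error exponent $1/(4b+2)$ for factorizations of the prefix-sum matrix with $b$ buffers.

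*Key words and phrases.* nonexpansive mapping; $W$-mapping; common fixed point; viscosity method; memory; lower bound.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F=\bigcap_iF(T_i)\ne\emptyset$. Many iterative methods first replace this family by one nonexpansive mapping whose fixed point set is $F$. A common choice is the $W$-mapping (see Atsushiba and Takahashi [2]):

$$U_0=I,\qquad U_k=\lambda_kT_kU_{k-1}+(1-\lambda_k)I,\qquad W=U_N,\qquad \lambda_k\in(0,1).\tag{1.1}$$

Yuan [1] used such mappings $W_n$, with weights $\lambda_{n,k}$, in the viscosity method

$$\rho_n=P_C(I-r_nA)P_C(I-s_nA)x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\rho_n.\tag{1.2}$$

Here $f$ is a contraction, $\alpha_n,\beta_n,\gamma_n$ are convex weights, $A$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz, and $0<r_n,s_n<2(v-u\mu^2)/\mu^2$. Under further conditions on the parameters, the iterates converge strongly to a point of $F$ that solves the variational inequality for $A$, provided such a point exists.

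That proof recovers the individual mappings through the identity $F(W)=F$. A quantitative form of this identity, for a mapping $S$ built from the family, is

$$\max_{1\le i\le N}\|x-T_ix\|^2\le K\big(\|x-p\|^2-\|Sx-p\|^2\big),\qquad x\in C,\ p\in F.\tag{1.3}$$

The constant $K$ also controls the speed of iteration. Suppose that the family satisfies the error bound

$$\eta\operatorname{dist}(x,F)\le\max_i\|x-T_ix\|,\qquad x\in C.\tag{1.4}$$

Then (1.3) with $p=P_Fx$ gives

$$\operatorname{dist}(S^nx,F)^2\le(1-\eta^2/K)^n\operatorname{dist}(x,F)^2.\tag{1.5}$$

The usual estimates of this kind for averages, products and string averages lose a factor of order $N$; see [5–7]. Weight-dependent descent estimates for $W$-mappings are given in [8]. Kangtunyakarn and Suantai proposed two variants of (1.1). In the $K$-mapping [3], $U_k$ is a convex combination of $T_kU_{k-1}$ and $U_{k-1}$. In the $S$-mapping [4], the identity is added as a third term. Storage lower bounds are known for resolvent splitting of a sum of monotone operators [9, 10], where they decide whether a method exists at all. For common fixed points one stored vector suffices, and the question is how much further vectors help.

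We answer this question for linear schemes with prescribed coefficients that call each $T_k$ once. With $m$ stored vectors, the best constant in (1.3) is $N^{1/(2m)}$, up to factors polynomial in $m$. If one vector is reserved for the input $x$, it is $N^{1/(2m-1)}$. The lower bounds allow the coefficients to be negative and to change arbitrarily from call to call. For small $m$ we obtain the following comparison.

| Construction | Stored vectors | Order of $K$ with the best coefficients |
|---|---|---|
| $W$-mapping | 2 | at least $N$ |
| $K$-mapping | 1 | $N^{1/2}$ |
| $S$-mapping | 2 | at least $N^{1/3}$ |
| Scheme (3.1) below | 2 | $N^{1/4}$, which is optimal |

The argument also applies to a matrix factorization problem from private continual counting. Dvijotham, McMahan, Pillutla, Steinke and Thakurta [11] obtained error $O(N^{1/6})$ with one buffer, and computed numerical lower bounds for Toeplitz factorizations with few buffers. We show that $1/6$ is the optimal exponent, and we find the exponent for every number of buffers without assuming Toeplitz structure.

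Some ingredients come from earlier work. Exponential averages on geometrically spaced time scales are used in [11], following Newman's rational approximation of $|x|$ [12]. The description of memory by ranks of off-diagonal blocks is classical [13], and is applied to first-order methods in [14]. The spaces $X_t$ below are the predictor spaces of realization theory [15]. The quadratic form in (3.4) is an analogue of the one in the algebraic stability theory of Runge–Kutta methods [16]. The main new tools are the cancellation estimate of Lemma 2.6 and the induction on dimension based on it.

## 2. PRELIMINARIES

Norms are Hilbert norms unless a subscript indicates otherwise. An *interval* is a nonempty set of consecutive integers, written $(s,t]=\{s+1,\dots,t\}$.

**Definition 2.1.** A *scheme of length $N$ and memory $m$* is a rule of the form

$$\begin{aligned}
z_0^j&=x &&(1\le j\le m),\\
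w_k&=\textstyle\sum_{i=1}^m\ell_{k,i}\,z_{k-1}^i &&(1\le k\le N+1),\\
z_k^j&=\textstyle\sum_{i=1}^m e_{k,j,i}\,z_{k-1}^i+f_{k,j}\,T_kw_k &&(1\le k\le N,\ 1\le j\le m),\\
Sx&=w_{N+1}.
\end{aligned}\tag{2.1}$$

The coefficients are real numbers independent of $H$, $x$ and the $T_k$. We require that $w_1=\dots=w_{N+1}=x$ when every $T_k$ is the identity.

- (i) The scheme is *convex* if every right-hand side is a convex combination.
- (ii) The scheme is *anchored* if $m\ge2$ and its rule for the last vector is $z_k^m=z_{k-1}^m$.

Thus $m$ counts the vectors kept between two calls. A convex scheme turns nonexpansive self-mappings of $C$ into a nonexpansive self-mapping of $C$. The $W$-mapping and the $S$-mapping are anchored with $m=2$ and $z_k=(U_kx,x)$.

**Definition 2.2.** The *residual constant* $K(S)$ of a scheme is the least $K>0$ for which (1.3) holds for every real Hilbert space $H=C$ and every nonexpansive family with $F\ne\emptyset$. If there is no such $K$, then $K(S)=\infty$.

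**Lemma 2.3.** *For a scheme of memory $m$, put $d_k=(w_k-T_kw_k)/2$. There are real numbers $L_{kj}$, depending only on the scheme, such that*

$$w_k=x-\sum_{j<k}L_{kj}d_j,\qquad 1\le k\le N+1.\tag{2.2}$$

*For each $0\le t\le N$, the rows $(1,L_{k1},\dots,L_{kt})$ with $k>t$ have rank at most $m$. For an anchored scheme, the rows $(L_{k1},\dots,L_{kt})$ with $k>t$ have rank at most $m-1$.*

*Proof.* Substitute $T_kw_k=w_k-2d_k$ in (2.1), and regard $x,d_1,\dots,d_N$ as free variables. This gives (2.2), where the coefficient of $x$ is $1$ by the requirement in Definition 2.1.

For $k>t$, the vector $w_k$ depends on $x,d_1,\dots,d_t$ only through the $m$ linear forms $z_t^1,\dots,z_t^m$. In an anchored scheme the last form contains no $d_j$. Both rank bounds follow. $\square$

**Lemma 2.4.** *Let $q>0$ and $\theta_1\ge\dots\ge\theta_m>0$ satisfy*

$$\theta_1\ge\frac1{2q},\qquad \theta_j\le q^2\theta_{j+1}\quad(j<m),\qquad N\theta_m\le2q.$$

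*Let $x,y_k,z_k^j\in H$ satisfy $z_0^j=x$ and $\|z_k^j-z_{k-1}^j\|\le\theta_j\|y_k-z_{k-1}^j\|$ for $1\le k\le N$ and $1\le j\le m$. Then, for all such $k$ and $j$,*

$$\max\{\|y_k-x\|^2,\|z_{k-1}^j-x\|^2\}\le8mq\,\mathcal E,\qquad\text{where}\quad \mathcal E=\sum_{l=1}^N\sum_{i=1}^m\theta_i\|y_l-z_{l-1}^i\|^2.\tag{2.3}$$

*Proof.* Put $E_j=(\theta_j\sum_k\|y_k-z_{k-1}^j\|^2)^{1/2}$. Fix $j<m$ and let $\Delta_k=z_k^j-z_k^{j+1}$. By the triangle inequality,

$$\Big(\sum_{k=0}^{N-1}\|\Delta_k\|^2\Big)^{1/2}\le\frac{E_j+E_{j+1}}{\sqrt{\theta_{j+1}}},\qquad
\Big(\sum_{k=1}^{N}\|\Delta_k-\Delta_{k-1}\|^2\Big)^{1/2}\le\sqrt{\theta_j}\,(E_j+E_{j+1}).$$

Since $\Delta_0=0$, for $k\le N-1$ we get

$$\|\Delta_k\|^2=\sum_{l=1}^k\langle\Delta_l-\Delta_{l-1},\Delta_l+\Delta_{l-1}\rangle\le2q(E_j+E_{j+1})^2.$$

Moreover,

$$\|y_k-z_{k-1}^1\|\le\sqrt{2q}\,E_1,\qquad \|z_{k-1}^m-x\|\le\sqrt{N\theta_m}\,E_m\le\sqrt{2q}\,E_m.$$

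Hence the polygonal path $y_k,z_{k-1}^1,\dots,z_{k-1}^m,x$ has length at most $2\sqrt{2q}\sum_jE_j\le\sqrt{8mq\mathcal E}$. $\square$

**Definition 2.5.** A sequence $v_0,\dots,v_{N+1}$ in a Euclidean space has *width at most $b$* if the matrix $(\langle v_k,v_j\rangle)_{k>t\ge j}$ has rank at most $b$ for each $0\le t\le N$.

For such a sequence, let $Q_t$ be the orthogonal projection onto $\operatorname{span}\{v_k:k>t\}$, and put

$$X_t=Q_t\operatorname{span}\{v_j:j\le t\}.$$

The dimension of $X_t$ equals the rank in the definition, so $\dim X_t\le b$. For $s\le t$ we have $Q_tQ_s=Q_t$, so $Q_t$ maps $X_s$ into $X_t$.

For $J=(s,t]\subset(0,N]$, let $\omega_r(J)$ be the largest factor by which $Q_t|_{X_s}$ multiplies an $r$-dimensional volume. This is the product of its $r$ largest singular values. We set $\omega_0(J)=1$, and $\omega_r(J)=0$ if $r>\dim X_s$. For adjacent intervals $J$ and $J'$,

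$$\omega_r(J)\le1,\qquad \omega_r(J\cup J')\le\omega_r(J)\,\omega_r(J').\tag{2.4}$$

We call $J$ *$r$-lossy* if $\omega_r(J)\le1/4$. Every interval is $(b+1)$-lossy.

**Lemma 2.6.** *Let $r\ge0$ and $0\le\varepsilon\le1/2$. Let $J=(t_0,t_n]$ be a union of $(r+1)$-lossy intervals $J_i=(t_{i-1},t_i]$, and suppose that $\omega_r(J)\ge e^{-\varepsilon}$. Let $h_i\in\operatorname{span}\{v_k:k\in J_i\}$ and $\bar h_i=h_1+\dots+h_i$. If $Q_{t_n}\bar h_n=0$, then*

$$\|\bar h_n\|\le\sqrt{2\varepsilon}\,\max_i\|\bar h_i\|+3\Big(\sum_i\|h_i\|^2\Big)^{1/2}.\tag{2.5}$$

*Proof.* Choose an $r$-dimensional subspace $\mathcal U_0\subset X_{t_0}$ on which $\omega_r(J)$ is attained, and put $\mathcal U_i=Q_{t_i}\mathcal U_0$. Let $\pi_i\le1$ be the volume factor of $Q_{t_i}:\mathcal U_{i-1}\to\mathcal U_i$, with $\pi_i=1$ if $r=0$. Since $\prod_i\pi_i\ge e^{-\varepsilon}$,

$$\pi_i\ge\tfrac12,\qquad \sum_i(1-\pi_i^2)\le-2\sum_i\ln\pi_i\le2\varepsilon.\tag{2.6}$$

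The operators $D_i=Q_{t_{i-1}}-Q_{t_i}$ are mutually orthogonal projections. Every singular value of $Q_{t_i}|_{\mathcal U_{i-1}}$ lies in $[\pi_i,1]$. Therefore

$$\|D_i\zeta\|^2=\|\zeta\|^2-\|Q_{t_i}\zeta\|^2\le(1-\pi_i^2)\|\zeta\|^2,\qquad\zeta\in\mathcal U_{i-1}.\tag{2.7}$$

For $\zeta\in X_{t_{i-1}}$, apply $Q_{t_i}$ to the parallelepiped spanned by $\zeta$ and an orthonormal basis of $\mathcal U_{i-1}$. Since $J_i$ is $(r+1)$-lossy,

$$\pi_i\operatorname{dist}(Q_{t_i}\zeta,\mathcal U_i)\le\tfrac14\operatorname{dist}(\zeta,\mathcal U_{i-1}).$$

Put $\zeta_0=0$, $\zeta_i=Q_{t_i}\bar h_i\in X_{t_i}$ and $\delta_i=\operatorname{dist}(\zeta_i,\mathcal U_i)$. As $\zeta_i=Q_{t_i}\zeta_{i-1}+Q_{t_i}h_i$, we have $\delta_i\le\delta_{i-1}/2+\|h_i\|$. Hence

$$\Big(\sum_i\delta_i^2\Big)^{1/2}\le2\Big(\sum_i\|h_i\|^2\Big)^{1/2}.\tag{2.8}$$

Now $Q_{t_0}\bar h_n=\bar h_n$, $Q_{t_n}\bar h_n=0$, and $D_ih_j=0$ for $j>i$. It follows that

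$$\|\bar h_n\|^2=\sum_i\|D_i\bar h_n\|^2=\sum_i\|D_i(\zeta_{i-1}+h_i)\|^2.$$

Split $\zeta_{i-1}$ into its components in and orthogonal to $\mathcal U_{i-1}$. By (2.7),

$$\|D_i(\zeta_{i-1}+h_i)\|\le\sqrt{1-\pi_i^2}\,\max_j\|\bar h_j\|+\delta_{i-1}+\|h_i\|.$$

Minkowski's inequality, (2.6) and (2.8) give (2.5). $\square$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $N\ge3$, and consider either of the following classes.*

- (G) *All schemes of length $N$ and memory $m\ge1$. In this case put $q=N^{1/(2m)}$.*
- (A) *The anchored schemes of length $N$ and memory $m\ge2$. In this case put $q=N^{1/(2m-1)}$.*

*Let $\theta_j=\frac12q^{1-2j}$ and $\Theta=\theta_1+\dots+\theta_m$. Define the convex scheme $S_*$ by*

$$\begin{cases}
z_0^j=x,\\
w_k=\Theta^{-1}\sum_j\theta_jz_{k-1}^j,\\
z_k^j=(1-\theta_j)z_{k-1}^j+\theta_jT_kw_k,\qquad 1\le k\le N,\\
S_*x=m^{-1}\sum_jz_N^j,
\end{cases}\tag{3.1}$$

*except that $z_k^m=x$ for all $k$ in case (A). Then:*

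- (i) *For nonexpansive $T_1,\dots,T_N:C\to C$ with $F\neq\emptyset$, the mapping $S_*:C\to C$ is nonexpansive and $F(S_*)=F$. It satisfies (1.3) with $K=64m^2q$ in case (G), and with $K=512m^2q$ in case (A).*
- (ii) *Every scheme $S$ in the class satisfies*
$$K(S)\ge\frac{q}{44(m+1)^4}.$$
- (iii) *Let $S$ be in the class, with $K(S)<\infty$. For every sufficiently small $\eta>0$, depending on $S$, there are reflections $T_1,\dots,T_N$ in lines of $\mathbb R^2$ and a unit vector $x$ such that $F=\{0\}$, the error bound (1.4) holds, and*
$$\|S^nx\|^2\ge\Big(1-\frac{352(m+1)^4\eta^2}{q}\Big)^n,\qquad n\ge1.$$

*Proof.* Step 1 proves (i). For Steps 2–7, fix a scheme $S$ in the class. We may assume that $K=K(S)<\infty$.

*Step 1. The upper bound.* Fix $x\in C$ and $p\in F$. Put $y_k=T_kw_k$ and $\Phi(z)=\|x-p\|^2-\|z-p\|^2$. The function $\Phi$ is concave and $\Phi(T_kz)\ge\Phi(z)$, so $\Phi\ge0$ at all points generated by (3.1). Define

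$$\Psi_k=\sum_j\Phi(z_k^j),\qquad B_k=\sum_j\theta_j\Phi(z_{k-1}^j),\qquad Z_k=\sum_j\theta_j\|z_{k-1}^j-w_k\|^2.$$

Expanding the squares gives $\Theta\Phi(y_k)\ge\Theta\Phi(w_k)=B_k+Z_k$. Since $\theta_j\le1/2$, each updated vector satisfies

$$\Phi(z_k^j)\ge(1-\theta_j)\Phi(z_{k-1}^j)+\theta_j\Phi(y_k)+\tfrac12\theta_j\|y_k-z_{k-1}^j\|^2.\tag{3.2}$$

Let $Y_k$ be the sum of $\theta_j\|y_k-z_{k-1}^j\|^2$ over the updated indices $j$, and let $\mathcal E$ be as in (2.3).

In case (G), summing (3.2) gives $\Psi_k\ge\Psi_{k-1}+Y_k/2$. Hence $\mathcal E\le2\Psi_N$.

In case (A), we have $\theta_m=1/(2N)\le\Theta/2$, $\Phi(z_k^m)=0$ and $B_k\le\Theta\Psi_{k-1}$. Summing (3.2) over $j<m$ gives

$$\Psi_k\ge\Psi_{k-1}-B_k+\Big(1-\frac{\theta_m}{\Theta}\Big)(B_k+Z_k)+\frac{Y_k}2\ge(1-\theta_m)\Psi_{k-1}+\frac{Y_k+Z_k}2.$$

As $(1-\theta_m)^N\ge1/2$, we get $\sum_k(Y_k+Z_k)\le4\Psi_N$. Passing from $y_k$ to $x$ through $z_{k-1}^1$ and $w_k$ shows that $\theta_m\|y_k-x\|^2\le3(Y_k+Z_k)$. Hence $\mathcal E\le4\sum_k(Y_k+Z_k)\le16\Psi_N$.

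In both cases $\Psi_N\le m\Phi(S_*x)$, and Lemma 2.4 applies. Since $w_k$ is a convex combination of the $z_{k-1}^j$,

$$\|x-T_kx\|^2\le(\|x-y_k\|+\|w_k-x\|)^2\le32mq\,\mathcal E.$$

This proves (1.3) with the stated constants, and hence $F(S_*)\subset F$. The other assertions of (i) hold for every convex scheme.

*Step 2. Test families in the plane.* Put $a_k=L_{N+1,k}$. If $T_k=-I$ and all other mappings are the identity, then $Sx=(1-a_k)x$. Thus (1.3) forces $a_k>0$. Define an invertible lower triangular $N\times N$ matrix $G$ by

$$G_{kk}=1/a_k,\qquad G_{kj}=L_{kj}/a_j\quad(j<k).$$

Fix $\xi\in\mathbb R^N$ and a small $\tau>0$, and let $x=(1,0)$. We choose successively vectors $d_k=(d_k',\tau\xi_k/a_k)$ such that $d_k\perp w_k-d_k$, where $w_k$ is given by (2.2). The second coordinate of $w_k-d_k$ is $-\tau(G\xi)_k$. If $w_k'$ denotes the first coordinate of $w_k$, the orthogonality condition is

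$$d_k'(w_k'-d_k')=\tau^2\xi_k(G\xi)_k/a_k.$$

By induction $w_k'=1+O(\tau^2)$, and this equation has a root $d_k'=\tau^2\xi_k(G\xi)_k/a_k+O(\tau^4)$.

Let $T_k$ be the reflection in the line $\Lambda_k=\mathbb R(w_k-d_k)$. Then $T_kw_k=w_k-2d_k$, so the scheme applied to this family produces exactly the chosen vectors. The line $\Lambda_k$ has angle $-\tau(G\xi)_k+O(\tau^3)$, and

$$Sx=\Big(1-\tau^2\langle\xi,G\xi\rangle+O(\tau^4),\ -\tau\sum_k\xi_k\Big).\tag{3.3}$$

Also $\|x-T_kx\|=2\tau|(G\xi)_k|+O(\tau^3)$. Divide (1.3), with $p=0$, by $\tau^2$ and let $\tau\to0$. We obtain

$$4\|G\xi\|_\infty^2\le K\Big(\langle\xi,(G+G^\top)\xi\rangle-\Big(\sum_k\xi_k\Big)^2\Big),\qquad\xi\in\mathbb R^N.\tag{3.4}$$

*Step 3. A sequence of small width.* By (3.4), the matrix $G+G^\top-\mathbf 1\mathbf 1^\top$ is positive definite. Realize it as the Gram matrix of vectors orthogonal to a unit vector $v_{N+1}$, and add $v_{N+1}$ to each of them. This gives linearly independent vectors $v_1,\dots,v_N$ with Gram matrix $G+G^\top$ and

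$$\langle v_{N+1},v_k\rangle=1,\qquad1\le k\le N.\tag{3.5}$$

In case (G), put $v_0=v_{N+1}$ and $b=m$. In case (A), put $v_0=0$ and $b=m-1$. For $1\le j<k\le N+1$ we have $\langle v_k,v_j\rangle=L_{kj}/a_j$. By Lemma 2.3, the sequence has width at most $b$.

Write $M=b+1\ge2$ and $V\xi=\sum_{k=1}^N\xi_kv_k$, and define

$$R=\max\Big\{\frac{\|G\xi\|_\infty^2}{\|V\xi\|^2}:\ \xi\ne0,\ \xi_1=0,\ \sum_k\xi_k=0\Big\}.\tag{3.6}$$

By (3.4), $0<R\le K/4$. We shall show that

$$q\le176M^4R.\tag{3.7}$$

In Steps 3–6, all intervals lie in $J_0=\{2,\dots,N-1\}$. For $j\in J_0$, let $\xi$ have entries $1$ at $j$, $-1$ at $N$ and $0$ elsewhere. Then

$$(G\xi)_j=\tfrac12\|v_j\|^2,\qquad (G\xi)_j-(G\xi)_N=\tfrac12\|v_j-v_N\|^2.$$

By (3.6), the second identity gives $\|v_j-v_N\|\le4\sqrt R$. The first then gives $\|v_j\|^2\le8R$. Together with (3.5), this shows that

$$\kappa(J):=\frac{8R}{\min\{\|h\|^2:h\in\operatorname{conv}\{v_k:k\in J\}\}}$$

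lies in $[1,8R]$. It is nondecreasing under inclusion.

Put $C_j=(22M^4)^{2j}$. We prove the following statement for $j=0,\dots,b$.

> $(P_j)$ If no proper initial segment of $J$ is $(b+1-j)$-lossy, then $|J|\le C_j\kappa(J)^{2j+1}$.

For $j=0$, the hypothesis forces $|J|=1$, so $(P_0)$ holds.

*Step 4. Long intervals lose volume.* Assume $(P_j)$ for some $j<b$, and put $r=b-j$. We claim that

$$\kappa\ge\kappa(J)\ \text{ and }\ |J|\ge38M^4C_j\kappa^{2j+2}\quad\Longrightarrow\quad\omega_r(J)<e^{-\varepsilon},\qquad\varepsilon=\frac1{8M^4\kappa}.\tag{3.8}$$

Suppose instead that $\omega_r(J)\ge e^{-\varepsilon}$. Repeatedly remove from $J$ the shortest $(r+1)$-lossy initial segment. This produces intervals $J_1,J_2,\dots$ and a possibly empty remainder. Statement $(P_j)$ applies to all of them. With $\kappa_i=\kappa(J_i)\le\kappa$, we get

$$|J|\le C_j\kappa^{2j}\Big(\sum_i\kappa_i+\kappa\Big).$$

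Therefore

$$\sum_i\kappa_i\ge38M^4\kappa^2-\kappa\ge M(37M^3\kappa^2+\kappa).$$

Starting from the left, we can thus form $M$ groups of consecutive intervals $J_i$, each with $\sum\kappa_i\ge37M^3\kappa^2$. Let $(s,t]$ be their union. By (2.4), $\omega_r((s,t])\ge e^{-\varepsilon}$.

Put $\sigma=8R/\kappa$. Choose $g_i\in\operatorname{conv}\{v_k:k\in J_i\}$ with $\|g_i\|^2=8R/\kappa_i$. Within the $l$th group, form the convex combination of the $g_i$ with weights proportional to $\kappa_i$. Its squared norm is at least $8R/\kappa(J)\ge\sigma$.

Follow the polygonal path of its partial sums, and stop when the squared norm first equals $\sigma$. This shortens one weight and replaces the later weights by zero. Call the resulting weights $\nu_i$. With sums restricted to the group,

$$\Big\|\sum\nu_ig_i\Big\|^2=\sigma,\qquad\sum\|\nu_ig_i\|^2\le\frac{8R}{\sum\kappa_i}\le\frac{\sigma}{37M^3\kappa},\tag{3.9}$$

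and every partial sum has squared norm at most $\sigma$. Write $\sum\nu_ig_i=V\varphi_l$, where $\varphi_l\in\mathbb R^N$ is nonnegative, is supported in the $l$th group, and has $\|\varphi_l\|_1\le1$.

The $M$ vectors $Q_tV\varphi_l$ lie in $X_t$, and $\dim X_t<M$. Hence there is a unit vector $c\in\mathbb R^M$ such that $\xi=\sum_lc_l\varphi_l$ satisfies $Q_tV\xi=0$. In particular $\sum_k\xi_k=\langle v_{N+1},V\xi\rangle=0$. Also $\xi_1=0$, so (3.6) applies to $\xi$.

Use Lemma 2.6 with $h_i=c_l\nu_ig_i$ for $i$ in the $l$th group. The partial sums have norm at most $\|c\|_1\sqrt\sigma\le\sqrt{M\sigma}$. By (3.9),

$$\|V\xi\|\le\Big(\frac12+\frac3{\sqrt{37}}\Big)\sqrt{\frac\sigma{M^3\kappa}}<\sqrt{\frac\sigma{M^3\kappa}}.\tag{3.10}$$

We now show that $G\xi$ is too large for this. Define the $M\times M$ matrix $\widetilde G$ by $\widetilde G_{ll'}=\langle\varphi_l,G\varphi_{l'}\rangle/\sigma$. It is lower triangular with diagonal $1/2$, and $\widetilde G+\widetilde G^\top$ is positive semidefinite. Its inverse $\Gamma$ is lower triangular with diagonal $2$. The matrix

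$$\Gamma+\Gamma^\top=\Gamma(\widetilde G+\widetilde G^\top)\Gamma^\top$$

is positive semidefinite with diagonal $4$. Thus the entries of $\Gamma$ below the diagonal have modulus at most $4$, and

$$\|\Gamma\|^2\le4M+8M(M-1)\le8M^2.$$

Finally, $|(\widetilde Gc)_l|=|\langle\varphi_l,G\xi\rangle|/\sigma\le\|G\xi\|_\infty/\sigma$. By (3.6) and (3.10),

$$1=\|\Gamma\widetilde Gc\|^2\le\frac{8M^3\|G\xi\|_\infty^2}{\sigma^2}\le\frac{M^3\kappa}{\sigma}\|V\xi\|^2<1.$$

This contradiction proves (3.8).

*Step 5. $(P_j)$ implies $(P_{j+1})$.* Let $J$ have no $r$-lossy proper initial segment, where $r=b-j$. Put $\kappa=\kappa(J)$ and

$$n_1=\lceil38M^4C_j\kappa^{2j+2}\rceil\le39M^4C_j\kappa^{2j+2},\qquad n_2=\lceil8M^4\kappa\ln4\rceil\le12M^4\kappa.$$

Suppose that $|J|>n_1n_2$. Split its first $n_1n_2$ elements into $n_2$ intervals of length $n_1$. By (3.8) and (2.4), their union is an $r$-lossy proper initial segment, which is impossible. Hence

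$$|J|\le468M^8C_j\kappa^{2j+3}\le C_{j+1}\kappa^{2j+3}.$$

*Step 6. Proof of (3.7) and (ii).* In case (G), the unit vector $v_0=v_{N+1}$ belongs to every $X_t$ and is fixed by every $Q_t$. Thus $\omega_1(J_0)=1$. By (3.8) with $j=b-1$ and $\kappa=8R$,

$$N\le3|J_0|\le114M^4C_{b-1}(8R)^{2b}\le(176M^4R)^{2b}.$$

In case (A), cut $J_0$ as in Step 4 into shortest $1$-lossy intervals $J_1,\dots,J_n$ and a remainder, where $n=0$ is allowed. Let $t_i$ be the right endpoint of $J_i$. For $h\in\operatorname{conv}\{v_k:k\in J_i\}$, (3.5) gives

$$1=\langle v_{N+1},Q_{t_n}h\rangle\le\|Q_{t_n}h\|\le4^{i-n}\|Q_{t_i}h\|\le4^{i-n}\|h\|.$$

Hence $\kappa(J_i)\le16^{i-n}\cdot8R$. Apply $(P_b)$ to each $J_i$ and to the remainder, and sum the geometric series. This yields

$$N\le3|J_0|\le9C_b(8R)^{2b+1}\le(176M^4R)^{2b+1}.$$

In the two cases, $N=q^{2b}$ and $N=q^{2b+1}$ respectively. So (3.7) holds. Since $K\ge4R$ and $M\le m+1$, assertion (ii) follows.

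*Step 7. Proof of (iii).* Let $\xi$ attain the maximum in (3.6). Use the family of Step 2 with $\tau=6\eta/(5\|G\xi\|_\infty)$. Since $\xi_1=0$, the line $\Lambda_1$ is horizontal. Some other line $\Lambda_k$ makes an angle $\phi=6\eta/5+O(\eta^3)$ with it. Thus $F=\{0\}$.

Every line through the origin makes an angle of at least $\phi/2$ with $\Lambda_1$ or with $\Lambda_k$. For small $\eta$, therefore,

$$\max_i\|z-T_iz\|\ge2\sin(\phi/2)\|z\|\ge\eta\|z\|,\qquad z\in\mathbb R^2.$$

Since $\sum_k\xi_k=0$, the second coordinate in (3.3) vanishes exactly. Hence $Sx=\lambda x$, where

$$\lambda^2=1-\tau^2\|V\xi\|^2+O(\tau^4)=1-\frac{36\eta^2}{25R}+O(\eta^4)\ge1-\frac{2\eta^2}R$$

for small $\eta$. The mapping $S$ is linear for this family, so $S^nx=\lambda^nx$. Now (3.7) gives (iii). $\square$

**Corollary 3.2.** *Fix $s>2$. As $N\to\infty$, the least memory of a scheme with $K(S)\le(\ln N)^s$ has order $\ln N/\ln\ln N$, with constants depending on $s$.*

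*Proof.* By Theorem 3.1(i), $m=\lceil\ln N/(2(s-2)\ln\ln N)\rceil$ suffices for large $N$. Conversely, if such a scheme has $m\le\ln N$, then Theorem 3.1(ii) gives $(\ln N)/(2m)\le(s+4)\ln\ln N+O(1)$. $\square$

The next example shows that the $W$-mapping is far from these bounds, and that the loss occurs in the method (1.2) itself.

**Example 3.3.** Let $H=C=\mathbb C$, regarded as a real plane. For some $k<N$, let $T_k=T_{k+1}=-I$, and let the other mappings be the identity. Then (1.1) gives

$$W=(1-2\delta_k)I,\qquad\delta_k=(1-\lambda_k)\lambda_{k+1}\cdots\lambda_N.$$

The sum $\sum_{k<N}\delta_k=\lambda_N-\lambda_1\cdots\lambda_N$ is less than $1$, so some $\delta_k$ is less than $1/(N-1)$. Inequality (1.3) requires $1\le K\delta_k(1-\delta_k)$. Hence $K(W)>N-1$ for all weights.

Now put $\varepsilon=1/(2N)$ and $f=(1-\varepsilon)I$, and let $Az=az$, where $|a|=1$ and $\operatorname{Re}a=\varepsilon$. Then $A$ is $1$-Lipschitz and relaxed $(1,1+\varepsilon)$-cocoercive. The common solution is $0$, and the step sizes in (1.2) are less than $2\varepsilon$. The sequence $|x_n|$ is nonincreasing, and

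$$|x_{n+1}-x_n|\le(4\varepsilon+2\delta_{n,k})|x_1|,$$

where $\delta_{n,k}$ is formed from the weights of $W_n$.

Let $n_0=\lfloor(N-1)/8\rfloor$. For any prescribed weights, some $k$ satisfies $\sum_{n\le n_0}\delta_{n,k}\le n_0/(N-1)$. For this $k$ we get $|x_{n_0+1}|\ge|x_1|/2$. So halving the error takes at least order $N$ iterations.

If $W_n$ is replaced by $S_*$ from case (G) with $m=2$, then Theorem 3.1(i) gives, for every $k$,

$$|x_{n+1}|\le\Big(1-\frac{\gamma_n}{128N^{1/4}}\Big)|x_n|.$$

When $\gamma_n$ is bounded away from zero, $O(N^{1/4})$ iterations halve the error, with the same storage and the same number of calls per iteration.

We turn to prefix sums. Let $E$ be the $N\times N$ lower triangular matrix of ones. As in [11], the *error* of a factorization $E=B_1B_2$, with possibly rectangular factors, is the largest row norm of $B_1$ times the largest column norm of $B_2$. The associated mechanism adds the noise $B_1\zeta$, where $\zeta$ is a standard Gaussian vector. The increments of this noise have covariance

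$$\Omega=E^{-1}B_1B_1^\top E^{-\top}.$$

The *cut rank* of a square matrix is the largest rank of its blocks with rows $k>t$ and columns $j\le t$. We say that the factorization has *$b$ buffers* if $\Omega$ has cut rank at most $b$. This holds whenever a linear recursion generates the increments from fresh independent noise and keeps $b$ numbers between steps, because past and future are then correlated only through those numbers.

**Theorem 3.4.** *For $N\ge1$ and $b\ge0$, the infimum $e_{N,b}$ of the errors of factorizations with $b$ buffers satisfies*

$$\frac{N^{1/(4b+2)}}{13(b+1)}\le e_{N,b}\le3(b+1)N^{1/(4b+2)}.$$

*The upper bound is achieved with square lower triangular factors for which $B_2$ and $B_2^{-1}$ have cut rank at most $b$.*

*Proof.* We use two consequences of block multiplication and inversion. A positive definite matrix and its inverse have the same cut rank. For an invertible lower triangular matrix $B$, the matrices $B$, $B^{-1}$ and $B^\top B$ have the same cut rank. Put $M=b+1$.

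*Step 1. The upper bound.* Let $q=N^{1/(2b+1)}$ and $\theta_j=q^{2-2j}$ for $1\le j\le M$. For $\xi\in\mathbb R^N$, put $y=E\xi$, $z_0^j=0$ and $z_k^j=(1-\theta_j)z_{k-1}^j+\theta_jy_k$. Then

$$\sqrt{\theta_j}\,(y_k-z_{k-1}^j)=\sqrt{\theta_j}\sum_{l\le k}(1-\theta_j)^{k-l}\xi_l=:(R_j\xi)_k.$$

Here $R_1=I$. Each $R_j$ has cut rank at most one and columns of norm at most one. Thus $\Sigma=\sum_jR_j^\top R_j$ is positive definite, has cut rank at most $b$, and has diagonal entries at most $M$.

Write $\Sigma=B_2^\top B_2$ with $B_2$ lower triangular, and set $B_1=EB_2^{-1}$. Then $\Omega=\Sigma^{-1}$, so the rank conditions hold. Lemma 2.4 gives $\|E\xi\|_\infty^2\le8Mq\|B_2\xi\|^2$. The error is therefore at most $M\sqrt{8q}$.

*Step 2. The lower bound.* Take a factorization with $b$ buffers and error $\chi$, scaled so that the largest column norm of $B_2$ is $1$. Let $v_1,\dots,v_N$ be the orthogonal projections of these columns onto the row space of $B_1$. Their Gram matrix is $E^\top(B_1B_1^\top)^{-1}E=\Omega^{-1}$. With $v_0=v_{N+1}=0$, the sequence has width at most $b$. Moreover, writing again $V\xi=\sum_k\xi_kv_k$,

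$$\|v_k\|\le1,\qquad\|E\xi\|_\infty=\|B_1V\xi\|_\infty\le\chi\|V\xi\|.$$

In particular $\chi\ge1$. Put $n=\lfloor144M\chi^2\rfloor+1$ and $\varepsilon=1/(32M^2\chi^2)$.

We claim that every union $(s,t]$ of $Mn$ consecutive $(r+1)$-lossy intervals has $\omega_r((s,t])<e^{-\varepsilon}$. Suppose not. Form $M$ consecutive groups of $n$ intervals, and select one index in each interval. Let $\xi$ equal $c_l/n$ at the selected indices of the $l$th group, and zero elsewhere. Since $\dim X_t<M$, we can choose $c$ with $\|c\|_\infty=1$ and $Q_tV\xi=0$.

The entries of $\xi$ in some group sum to $\pm1$, so $\|E\xi\|_\infty\ge1/2$. Lemma 2.6 now gives the contradiction

$$\frac1{2\chi}\le\|V\xi\|\le M\sqrt{2\varepsilon}+3\sqrt{M/n}<\frac1{2\chi}.$$

Let $n'=\lceil\varepsilon^{-1}\ln4\rceil$. By the claim, (2.4) and induction, every interval of length $(Mnn')^j$ is $(b+1-j)$-lossy, for $0\le j\le b$. Since $\omega_0=1$, the claim with $r=0$ gives $N<Mn(Mnn')^b$. Both $Mn$ and $n'$ are at most $145M^2\chi^2$. Hence $N<(13M\chi)^{4b+2}$. $\square$

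**Remark 3.5.** Expanding (3.1) shows that $S_*=(1-\lambda)I+\lambda T$, where $0<\lambda<1$ and $T$ is a convex combination of the nonexpansive mappings $x\mapsto T_kw_k$. Thus $S_*$ is the $W$-mapping of the single mapping $T$, and $F(T)=F$. The convergence theorem of [1] therefore applies to (1.2) with $W_n=S_*$, under its remaining hypotheses.

Theorem 3.1 determines the exponent of $N$, but not the best power of $m$. Its lower bounds concern prescribed coefficients and one call to each mapping. They do not cover adaptive choices. For example, the rule $x\mapsto(x+T_ix)/2$, with $i$ maximizing $\|x-T_ix\|$, satisfies (1.3) with $K=4$, but it is in general discontinuous and hence not nonexpansive.
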